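\documentclass[envcountsect,envcountsame]{llncs}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amsfonts,paralist}
\usepackage[T1]{fontenc}

\title{Separating Automata for Parity Games\\ Can Be Smaller Than Universal Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\od}{\mathrm{od}}
\newcommand{\Ev}{\mathsf{Ev}}
\newcommand{\Od}{\mathsf{Od}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\floor}[1]{\lfloor#1\rfloor}

\begin{document}

\maketitle

\begin{abstract}
	A separating automaton for parity games with $n$ vertices and $d$ priorities is a deterministic safety automaton
	that tells plays of winning positional strategies of one player from those of the other player.
	For $\log_2 n\leq d\leq n$, universal trees give such automata with $n^{\log_2(d/\log_2 n)+\Oo(1)}$ states.
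	This is known to be optimal if the automaton must also reject every word that violates the parity condition.

	We show that without this additional requirement universal trees are not optimal:
	$n^{(1-\varepsilon)\log_2(d/\log_2 n)+\Oo(1)}$ states suffice, where $\varepsilon=10^{-6}$.
	When $d=\omega(\log n)$ and $d\leq n$, this is less than the width of every universal tree for these parameters by a superpolynomial factor.
	We also show that $1-\varepsilon$ cannot be replaced by a constant below $1/2$,
	for automata that read only priorities and for graphs with priorities on (possibly parallel) edges.
\end{abstract}

\section{Introduction}

	Parity games are the combinatorial core of model checking for the modal $\mu$-calculus and of the theory of automata on infinite trees.
	They are positionally determined~\cite{EJ}.
	Thus the winner can confine the play to a subgraph in which the largest priority on every cycle has her parity;
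	such a graph is called even or odd, accordingly.

	The first quasi-polynomial algorithm for these games is due to Calude, Jain, Khoussainov, Li, and Stephan~\cite{calude}, and several others followed~\cite{JL,Lehtinen,Parys}.
	Boja\'nczyk and Czerwi\'nski~\cite{toolbox} explained it as a product construction with a \emph{separating automaton}, or \emph{separator}.
	In the formulation of Czerwi\'nski et al.~\cite{grow}, a separator is a safety automaton that accepts all infinite paths of even graphs with $n$ vertices,
	and rejects all infinite paths of odd graphs with $n$ vertices.
	A single deterministic separator turns every parity game of this size into an equivalent safety game.
	Polynomial-time algorithms for parity games appeared in 2026 (see Comin~\cite{Comin} for references and explicit bounds),
	but they search adaptively for a fixed point and do not construct separators.

	The smallest separators known to date match, up to a polynomial factor, the width of \emph{universal trees}~\cite{JL,fijalkow,grow,DS},
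	which for $d$ priorities is $n^{\log_2(d/\log_2 n)+\Oo(1)}$.
	Parys and Wi\k{a}cek~\cite{PW} gain two factors of order $d/\log n$ when $d=\omega(\log n)$.
	The first comes from counting leaves exactly.
	The second comes from a gap in the argument that $n$-universal trees are necessary:
	if priorities are in vertices, one can work with the player for whom an $\floor{n/2}$-universal tree is enough.

	That argument has another gap.
	The lower bound of Czerwi\'nski et al.~\cite{grow} concerns \emph{strong} separators, which reject all words won by Odd.
	A strong separator uses the bound of $n$ vertices for one player only, although it is available for both.
	Kozachinskiy and Vyalyi~\cite{KV} point out that none of the known quasi-polynomial constructions takes advantage of this.
	One may thus ask whether using the two bounds simultaneously, instead of choosing the better one, gives substantially smaller automata.

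	Our main result says that it does.
	For $d\geq\log_2 n$ we construct a deterministic separator with
	\[
		n^{(1-\varepsilon)\log_2(d/\log_2 n)+\Oo(1)}
	\]
	states, where $\varepsilon=10^{-6}$.
	The constant is very small, but it multiplies the unbounded part of the exponent.
	For $d=\omega(\log n)$ and $d\leq n$, our automata are therefore superpolynomially smaller than all universal trees and all strong separators.
	They read only priorities, and they work both for priorities in vertices and for priorities on edges.

	The saving starts from the case of two vertices.
	A strong separator then has to remember a whole priority, whereas we show how to manage with half of its bits at a time.
	To repeat this saving about $\log n$ times, we estimate recursively how many vertices the input requires in an even graph, and how many in an odd graph.
	On every level of the recursion, either both estimates roughly double and the two-vertex method applies,
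	or they behave differently and the memory can be saved in another way.

	Our second result limits the possible gain: for $d\leq n$, every deterministic separator has at least $n^{\frac12\log_2(d/\log_2 n)-3}$ states.
	This bound is for automata that read only priorities, and for graphs with priorities on edges, parallel edges being allowed.

\section{Preliminaries}

\paragraph{Even and odd graphs.}

	A \emph{graph} is a finite directed graph whose edges are labelled by \emph{priorities} from $\{1,\dots,d\}$.
	We allow loops, parallel edges, and vertices without successors.
	Priorities in vertices are a special case, obtained by copying the priority of a vertex to its outgoing edges.
	Paths may repeat vertices, and the \emph{label} of a path is its sequence of priorities.

	A graph is \emph{even} (\emph{odd}) if the largest priority on every cycle is even (odd).
	The same then holds for all nonempty closed paths.
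	An infinite sequence over a finite set of integers is \emph{won by Odd} if the largest entry that occurs infinitely often is odd.
	The label of every infinite path in an odd graph is won by Odd.

\paragraph{Separators and universal trees.}

	A \emph{safety automaton} is a deterministic finite automaton over $\{1,\dots,d\}$ with one absorbing \emph{rejecting} state.
	It accepts an infinite word if it never enters this state.
	It is an \emph{$(n,d)$-separator} if it accepts the labels of all infinite paths in even graphs with at most $n$ vertices,
	and rejects the labels of all infinite paths in odd graphs with at most $n$ vertices.
	A separator is \emph{strong} if it rejects all words won by Odd.

	An ordered tree of height $h$ is \emph{$n$-universal} if it contains a root- and order-preserving copy of every ordered tree of height $h$ with at most $n$ leaves.
	Its \emph{width} is its number of leaves.
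	We need these trees only for comparison.
	For even $d$ with $\log_2 n\leq d\leq n$, the least width of an $n$-universal tree of height $d/2$, and the least size of a strong $(n,d)$-separator, are both
	\begin{align}\label{eq:known}
		n^{\log_2(d/\log_2 n)\pm\Oo(1)};
	\end{align}
	see Jurdzi\'nski and Lazi\'c~\cite{JL} and Czerwi\'nski et al.~\cite{grow}.

\paragraph{Two measures of a word.}

	For a finite word $u$, let $\ev(u)$ be the least number of vertices of an even graph having a path with label $u$.
	Define $\od(u)$ likewise for odd graphs.
	Both numbers are between $1$ and $|u|+1$, and they do not grow when we pass to an infix.
	Every path with label $u$ in an even graph visits at least $\ev(u)$ distinct vertices, and similarly for $\od$.

\section{Building smaller separators}

	This section is devoted to our main theorem.

	\begin{theorem}\label{thm:upper}
		Let $\varepsilon=10^{-6}$.
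		For all $n\geq 2$ and $d\geq\log_2 n$ there is an $(n,d)$-separator with at most
		$n^{(1-\varepsilon)\log_2(d/\log_2 n)+\Oo(1)}$ states.
	\end{theorem}

	Let us first compare our plan with the constructions behind~\eqref{eq:known}.
	They look for evidence that $\ev$ of the input exceeds $n$, and they store one priority for every doubling of the lower bound on $\ev$.
	We write a priority with $50$ digits, and we look for evidence that $\ev$ or $\od$ exceeds $n$.
	We spend $\lambda$ digits for every doubling of $\ev$, and $\mu$ digits for every doubling of $\od$, where
	\[
		\lambda=46{.}9999\qquad\text{and}\qquad\mu=3.
	\]
	The theorem will follow from $\lambda+\mu<50$.

	Let $D\geq 4$ be the least even integer with $D^{50}\geq d/\log_2 n$.
	The \emph{slot} of a priority $p$ is $\floor{p/D^8}$, and its \emph{tail} is $p\bmod D^8$.
	Within one slot, tails have the same order and the same parities as priorities.
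	We say that a machine \emph{stores $c$ digits} in some situation if its state in this situation ranges over a set of size $\Oo(D^c)$.
	All hidden constants are absolute, and all machines are deterministic.

\paragraph{Evidence that a graph is large.}

	A \emph{split word} is a word $w=u_0p_1u_1\cdots p_ru_r$ in which the \emph{delimiters} $p_i$ are letters larger than all letters of all the \emph{pieces} $u_j$.
	Pieces may be empty.
	The \emph{link} of $u_i$ and $u_j$, for $i<j$, is $\max(p_{i+1},\dots,p_j)$.
	If some pieces are selected, their \emph{link sequence} lists the links of consecutive selected pieces.

	A finite sequence of integers is \emph{Even-like} if there is an even number $x$, called a \emph{pivot},
	such that all odd entries are smaller than $x$, and between any two odd entries there is an entry that is at least $x$.
	A pivot remains a pivot for every infix.
	If an Even-like sequence has an odd entry, then its largest odd entry plus $1$ is a pivot.
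	\emph{Odd-like} sequences are defined by exchanging the parities.

	\begin{lemma}\label{lem:links}
		Let $w$ be a split word.
		\begin{compactenum}[(a)]
		\item	If the link sequence of some selected pieces has only odd entries, then $\ev(w)$ is at least the sum of $\ev$ over these pieces.
		\item	If two pieces with an odd link both have $\ev\geq s$, and some piece has two non-overlapping infixes with $\ev\geq s'$, then $\ev(w)\geq s+s'$.
		\item	If $\ev(w)<A$ and all selected pieces have $\ev\geq A/3$, then their link sequence is Even-like.
		\end{compactenum}
		The same holds for $\od$, with the parities exchanged.
	\end{lemma}

	\begin{proof}
		Fix a path with label $w$ in an even graph with $\ev(w)$ vertices, and identify infixes with the corresponding subpaths.
		Suppose that pieces $u$ and $u'$, in this order, have an odd link $p$.
		Take an edge of priority $p$ between them, and let $Z(u,u')$ be the set of vertices reachable from its target along edges of priority at most $p$.
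		Then $u'$ lies inside this set.
		The piece $u$ lies outside of it, as otherwise there would be a closed path with largest priority $p$.
		In particular $u$ and $u'$ have no common vertex.
		This gives (a), because there every two selected pieces have an odd link.

		For (b), let $Z=Z(u,u')$ for the two given pieces.
		No piece can leave $Z$, since its letters are below $p$.
		Hence either the first of the two infixes lies outside of $Z$ and is disjoint from $u'$,
		or the second lies inside $Z$ and is disjoint from $u$.

		For (c), let $w_0,w_1,\dots$ be the selected pieces, and let $q_i$ be the link of $w_{i-1}$ and $w_i$.
		We may assume that some $q_i$ is odd.
		Let $q_l$ be the largest odd entry, and let $Z=Z(w_{l-1},w_l)$.
		Both $Z$ and its complement have at least $A/3$ vertices, so both have fewer than $2A/3$.
		Thus neither of them contains two selected pieces with an odd link.

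		Suppose that $q_i$ and $q_j$ are odd, $i<j$, and no entry between them exceeds $q_l$.
		By (a), we have $j>i+1$.
		Between the start of $w_{i-1}$ and the end of $w_j$ the path cannot leave $Z$.
		If $w_i$ ends outside of $Z$, then $w_{i-1}$ and $w_i$ lie outside of $Z$.
		Otherwise $w_{j-1}$ and $w_j$ lie inside $Z$.
		Both cases are impossible, so $q_l+1$ is a pivot.
		The proof for $\od$ is symmetric.
	\qed\end{proof}

	The next lemma is the source of the saving.
	It compares numbers with two digits while remembering only one.

	\begin{lemma}\label{lem:six}
		There is a machine that reads six numbers from $\{0,\dots,2D^2\}$, stores one digit between consecutive numbers,
		and makes one of the following two statements, which is then true:
		``the sequence is not Even-like'' or ``the sequence is not Odd-like''.
	\end{lemma}

	\begin{proof}
		Let the numbers be $q_1,\dots,q_6$.
		Two adjacent odd entries justify the first statement, and two adjacent even entries justify the second.
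		Assume that the parities alternate, and consider the pairs $\{q_2,q_4\}$ and $\{q_3,q_5\}$.
		In an Even-like sequence, both members of the even pair exceed both members of the odd pair.
		In an Odd-like sequence the opposite holds.

		Let $\hi(q)=\floor{q/D}$ and $\lo(q)=q\bmod D$.
		The machine compares $\hi(q_2)$ with $\hi(q_3)$, then $\lo(q_3)$ with $\lo(q_4)$, and then $\hi(q_4)$ with $\hi(q_5)$.
		If the first or the last comparison is strict, it shows the order of two entries from different pairs, which justifies one of the statements.
		Suppose that both give equality.
		If one pair lies entirely above the other, say $\{q_3,q_5\}$ above $\{q_2,q_4\}$, then
		\[
			\hi(q_4)\leq\hi(q_3)=\hi(q_2)\leq\hi(q_5)=\hi(q_4);
		\]
		in the other case the inequalities are reversed.
		So, for a sequence that is Even-like or Odd-like, the middle comparison shows the true order of $q_3$ and $q_4$.
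		The machine makes the first statement if the odd one of these two has the larger value of $\lo$, and the second statement otherwise.
	\qed\end{proof}

	We also need a substitute for the maximum of a sequence.
	It has to notice, without a second register, that the sequence goes on forever and is won by Odd.

	\begin{lemma}\label{lem:scanner}
		For every finite interval of integers there is a machine, called a \emph{scanner}, that reads numbers from this interval and may \emph{fail}.
		It keeps one number $M$ from the interval, its \emph{value}, and $\Oo(1)$ bits. Moreover:
		\begin{compactenum}[(a)]
		\item	if it has not failed on a nonempty sequence with maximum $q$, then $M\leq q$, the numbers $M$ and $q$ have the same parity, and $M=q$ if $q$ is odd;
		\item	it does not fail on an Even-like sequence with pivot $x$, and if this sequence has an entry that is at least $x$, then $M\geq x$;
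		\item	it fails on every infinite sequence won by Odd.
		\end{compactenum}
	\end{lemma}

	\begin{proof}
		Up to and including the second odd entry, $M$ is the maximum so far.
		If $M$ is odd after that entry, the scanner fails.
		From then on it remembers whether an even entry that is at least $M$ has occurred since the previous odd entry.
		On an odd entry $z$, it first decreases $M$ by $2$ if there was no such entry, and then fails if $z>M$.

		After the second odd entry, $M$ is an even entry of the sequence.
		Later $M$ does not grow, and all odd entries are below it. This gives (a).
		In (b), we have $M\geq x$ after the second odd entry, so $M$ is even.
		Afterwards $M$ is decreased only when an even entry from $[x,M)$ has been seen, so it stays at least $x$.

		For (c), let $P$ be the largest entry occurring infinitely often.
		If the scanner never fails, then $M>P$ at all times after the second odd entry.
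		But then $M$ decreases at all but finitely many odd entries, which is impossible.
	\qed\end{proof}

\paragraph{Inspecting one slot.}

	Let $\gamma=2^{10^{-7}}$, and fix two \emph{targets} $A,B\geq 1$.
	We consider split words whose delimiters share a slot, and we identify the delimiters with their tails.
	Our next machines do not see the pieces, but only estimates of their sizes.

	A \emph{reading} of a piece $u$ is a pair $(a,b)$ such that $u$ has two non-overlapping infixes with $\ev\geq aA$,
	and two non-overlapping infixes with $\od\geq bB$. The infixes may be empty.
	The reading is \emph{full} if $a\geq 0{.}53$.
	A \emph{report} on a split word is obtained by replacing every piece with a nonempty finite sequence of its readings, nondecreasing in both coordinates.
	We require that $a$ and $b$ are negative integer powers of $\gamma$, that $aA,bB\geq\gamma^{-2}$, and that a full reading ends the report.
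	There is one exception: the first piece may be replaced by the single reading $(0{.}53,0)$, after which the report goes on.
	Such a report is \emph{primed}.
	We also consider infinite reports, which have infinitely many pieces.
	Note that, for fixed targets, only finitely many different readings can occur.

	A machine may halt after a reading, with a verdict $\Ev$ or $\Od$.
	Let $w$ be any split word on which the input consumed so far is a report.
	The machine is \emph{sound} if the verdict $\Ev$ always implies $\ev(w)\geq A$, and the verdict $\Od$ always implies $\od(w)\geq B$.

	Small pieces will be handled by the following weighted version of the play summaries of Calude et al.~\cite{calude}.

	\begin{lemma}\label{lem:counter}
		There is a sound machine, called a \emph{counter}, that stores $9\log_2(1/a)$ digits after a reading $(a,b)$,
		and halts on every infinite report whose sequence of delimiters is won by Odd.
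	\end{lemma}

	\begin{proof}
		Take $r$ with $2^{-r}\leq\gamma^{-2}/A$.
		The counter has registers $R_1,\dots,R_r$, each of which is empty or holds a tail. Initially all are empty.
		\begin{compactitem}
		\item	On a delimiter $z$, it takes the least $i$ such that $R_i$ holds a value below $z$, if there is one.
			It sets $R_i$ to $z$, and empties all registers with larger indices.
		\item	On a reading $(a,b)$, it takes the least $j$ with $2^{-j}\leq a$, and the largest $i\leq j$ such that $R_i$ does not hold an odd value.
			It sets $R_i$ to $0$, and empties all registers with larger indices.
			If there is no such $i$, it halts with $\Ev$.
		\end{compactitem}
		After the reading there are at most $2(D^8+1)^{j-1}$ possible states, and $j-1<\log_2(1/a)$. This gives the bound on memory.

		A \emph{chain} is a selection of pieces whose link sequence has only odd entries; its weight is the sum of $\ev$ over its pieces.
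		With every nonempty $R_i$ we associate a chain of weight at least $2^{-i}A$, keeping two invariants.
		First, $R_i$ holds the largest delimiter after the last piece of its chain, or $0$ if there is none.
		Second, if $R_i$ is odd, then the chains of all registers with larger indices lie after the delimiter that last changed $R_i$.
		Delimiters clearly preserve both invariants.
		On a reading, the registers $R_{i+1},\dots,R_j$ are odd.
		By the invariants, their chains followed by the current piece form a chain, of weight at least
		$(2^{-i-1}+\dots+2^{-j}+2^{-j})A=2^{-i}A$.
		We associate it with $R_i$, and the invariants still hold.
		If the counter halts, the same argument with $i=0$ gives a chain of weight at least $A$, so soundness follows from Lemma~\ref{lem:links}(a).

		Suppose that the counter runs forever, and that the largest delimiter $P$ occurring infinitely often is odd.
		Let $i$ be the least index such that readings set $R_i$ to $0$ infinitely often.
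		The registers $R_1,\dots,R_{i-1}$ change finitely many times, since the first of them that changed infinitely often would eventually only grow.
		Hence, from some moment on, $R_i$ is nonempty and at most $P$, all delimiters are at most $P$, and $R_i=P$ after every occurrence of $P$.
		A reading never sets an odd register to $0$, so $R_i$ stays equal to $P$ forever. This is a contradiction.
	\qed\end{proof}

	The counter alone needs too much memory when pieces are large.
	The number of digits that we can afford after a reading $(a,b)$, with $42$ digits set aside for the slot, is
	\[
		\varphi(a,b)=\lambda\log_2\frac1a+\mu\log_2\frac1b-42.
	\]
	We have $\log_2(1/0{.}53)>0{.}91$, $\log_2(1/0{.}47)>1{.}08$, $\log_2(1/0{.}505)>0{.}9856$, and $\log_2 3>1{.}584$.
	For $0<a,b\leq 1$ this gives
	\begin{align}
		\varphi(a,b)&\geq 3\log_2(1/b)\geq 0&&\text{if }a\leq 0{.}53,\label{eq:b1}\\
		\varphi(a,b)&\geq 8&&\text{if }a\leq 0{.}47,\label{eq:b2}\\
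		\varphi(a,b)&\geq 7&&\text{if }a,b\leq 0{.}505,\label{eq:b3}\\
		\varphi(a,b)&\geq 9&&\text{if }a\leq 0{.}505\text{ and }b\leq 1/3,\label{eq:b4}\\
		\varphi(a,b)&\geq 17+9\log_2(1/a)&&\text{if }a\leq 1/3.\label{eq:b5}
	\end{align}

	\begin{lemma}\label{lem:inspector}
		There is a sound machine, called an \emph{inspector}, that
		\begin{compactenum}[(a)]
		\item	stores $\varphi(a,b)$ digits after every reading $(a,b)$ that is not full;
		\item	halts on every infinite report whose sequence of delimiters is won by Odd;
		\item	halts on every finite primed report whose largest delimiter is odd and whose last reading is full.
		\end{compactenum}
	\end{lemma}

	\begin{proof}
		A piece becomes
		\begin{compactitem}
		\item	\emph{heavy} at its first reading with $a\geq 1/3$,
		\item	\emph{tight} at its first reading with $a,b\geq 1/3$, and
		\item	\emph{marked} at its first reading that is full or has $\varphi(a,b)<8$.
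		\end{compactitem}
		The last of these is its \emph{marking reading}.
		By~\eqref{eq:b2}, a marking reading has $a>0{.}47$. So marked pieces, like tight ones, are heavy.

		\emph{Construction.}
		The inspector runs a counter, and halts with its verdict if it halts.
		At every reading with $a\geq 1/3$ the counter is emptied instead of being updated.
		A further register holds the largest delimiter since the last heavy piece.
		When a piece becomes heavy, this register gives its link with the previous heavy piece, if there is one.
		This \emph{heavy link} is handed to the current stage, as described below, before any other action of that stage. The register is then cleared.

		The inspector also keeps two numbers $a^\circ$ and $b^\circ$, initially $0$.
		As the last step of processing any reading $(a,b)$, it performs the \emph{size test}:
		it halts with $\Ev$ if $a+a^\circ\geq 1$, and otherwise with $\Od$ if $b+b^\circ\geq 1$.
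		There are two stages. In both of them, the failure of a scanner makes the inspector halt with $\Ev$.

		In the \emph{first stage}, heavy links go to a scanner, which is restarted whenever a piece becomes marked.
		If some earlier piece is marked, then the value of the scanner just before the restart shows the parity of the link of the last two marked pieces,
		by Lemma~\ref{lem:scanner}(a).
		Let $(a_1,b_1)$ and $(a_2,b_2)$ be their marking readings.
		If the link is odd, $a^\circ$ is replaced by $\max(a^\circ,\min(a_1,a_2))$.
		If it is even, $b^\circ$ is replaced by $\max(b^\circ,\min(b_1,b_2))$.
		If two consecutive such links are odd, the inspector halts with $\Ev$.
		The stage ends as soon as $a^\circ,b^\circ\geq 0{.}495$.

		The \emph{second stage} is divided into \emph{epochs}, each of which has a \emph{base} $c$.
		An odd heavy link $z$ opens a new epoch if no epoch is open yet, or if $z\geq c+D^2$.
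		The new base is $c=D^2\floor{z/D^2}$.
		Heavy links before the first epoch are ignored.
		Every epoch starts with a fresh scanner and a fresh machine from Lemma~\ref{lem:six}.
		For each further heavy link $z$ of the epoch, the scanner receives its \emph{clipped} value
		\[
			\bar z=\begin{cases}
				\max(z,\,c-1)&\text{if $z$ is odd},\\
				\min(\max(z,\,c-2),\,c+D^2)&\text{if $z$ is even}.
			\end{cases}
		\]
		Clipped values lie in $[c-2,c+D^2]$. Both machines represent them by their distance from the even number $c-2$.
		The scanner is restarted whenever a piece becomes tight.
		If an earlier piece has become tight in this epoch, the value of the scanner is first passed, as an \emph{output}, to the machine from Lemma~\ref{lem:six}.
		After six outputs the inspector halts: with $\Ev$ if they are declared not Even-like, and with $\Od$ if they are declared not Odd-like.

		\emph{Soundness.}
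		The counter is sound, and the size test is sound by Lemma~\ref{lem:links}(b).
		The verdict after two consecutive odd links is justified by Lemma~\ref{lem:links}(a).
		It remains to consider the scanners and the six outputs.

		Suppose that $\ev(w)<A$.
		By Lemma~\ref{lem:links}(c), the heavy links form an Even-like sequence, so no scanner fails in the first stage.
		The heavy links of an epoch, including the opening one, have their largest odd entry in $(c,c+D^2)$.
		Hence they have a pivot $x$ with $c<x\leq c+D^2$.
		Clipping changes neither the parity of an entry nor whether it is at least $x$.
		Thus $x$ is a pivot of the clipped sequence, and no scanner of this epoch fails.
		An odd output is the maximum of the entries read by its scanner, so it and all these entries are below $x$.
		Therefore, strictly between two odd outputs, some scanner reads an entry that is at least $x$.
		By Lemma~\ref{lem:scanner}(b), its output is at least $x$.
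		So the outputs are Even-like, and they do not cause the verdict $\Ev$.

		Suppose now that $\od(w)<B$.
		By Lemma~\ref{lem:links}(c), the link sequence $q_1,q_2,\dots$ of the tight pieces of an epoch is Odd-like, with some odd pivot $y$.
		Let $q_i'$ be the output corresponding to $q_i$.
		If $q_i$ is odd, then the largest clipped value read by the scanner is the odd number $\max(q_i,c-1)$, and $q_i'$ equals it.
		Consequently, if $q_i'$ is even, then $q_i$ is even.
		In this case the largest clipped value comes from an even link, so $q_i'\leq\max(q_i,c-2)$.
		It follows that $\max(y,c-1)$ is a pivot showing that the outputs are Odd-like. They do not cause the verdict $\Od$.

		\emph{Item (a).}
		A marking reading that is not full has $a>0{.}47$ and, by~\eqref{eq:b1}, $b>1/8$.
		There are only $\Oo(1)$ such pairs of powers of $\gamma$.
		So the last marking reading, $a^\circ$, $b^\circ$, and all flags take $\Oo(1)$ bits.

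		Assume first that $a\geq 1/3$. Then the counter and the register for the largest delimiter are empty.
		In the first stage, if the current piece is marked, the scanner is fresh and no digits are stored, which agrees with~\eqref{eq:b1}.
		If it is not marked, we store $8\leq\varphi(a,b)$ digits.
		In the second stage, the size test ensures that $a,b\leq 0{.}505$.
		We store $6$ digits for $c$, one for the machine from Lemma~\ref{lem:six}, and two for the scanner.
		If $b<1/3$, this agrees with~\eqref{eq:b4}.
		Otherwise the piece is tight, the scanner is fresh, and we use~\eqref{eq:b3}.

		If $a<1/3$, the current stage stores at most $9$ digits, the largest delimiter takes $8$, and the counter takes $9\log_2(1/a)$.
		This agrees with~\eqref{eq:b5}.

		\emph{Item (b).}
		Suppose that the inspector does not halt.
		By Lemma~\ref{lem:counter}, infinitely many pieces become heavy.
		The sequence of heavy links is won by Odd, as is the link sequence of any infinite selection of pieces.
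		If the second stage is reached, then some epoch is opened, and there is a last epoch because the base grows.
		In this epoch either six outputs are produced, or some scanner is never restarted.
		The clipped sequence is still won by Odd, so this scanner fails by Lemma~\ref{lem:scanner}(c).

		Hence the first stage lasts forever.
		By Lemma~\ref{lem:scanner}(c) again, infinitely many pieces become marked.
		Their link sequence has infinitely many odd entries, no two of them adjacent, and so it has infinitely many even entries as well.
		Only finitely many readings are possible, so every sufficiently late marking reading occurs infinitely often.
		Take a late odd link, and among its two marking readings let $(a,b)$ be one with the smaller first coordinate.
		Take a late even link, and among its two marking readings let $(a',b')$ be one with the smaller second coordinate.
		Eventually $a^\circ\geq a$ and $b^\circ\geq b'$.
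		Both readings recur and pass the size test, so $a'<1-a$ and $b<1-b'$.
		Neither is full, and therefore
		\[
			16>\varphi(a,b)+\varphi(a',b')\geq\lambda\log_2\frac1{a(1-a)}+\mu\log_2\frac1{b'(1-b')}-84.
		\]
		Both logarithms are at least $2$.
		As the first stage does not end, $a<0{.}495$ or $b'<0{.}495$, so one of the logarithms exceeds $2+10^{-4}$.
		The right side is then larger than $2(\lambda+\mu)+3\cdot 10^{-4}-84>16$, a contradiction.

		\emph{Item (c).}
		Suppose that the inspector reaches the size test of the last reading.
		If the first stage has ended, then $a^\circ\geq 0{.}495$.
		Otherwise, since the first and the last piece are marked, the largest delimiter has been processed as an odd link of two consecutive marked pieces, and $a^\circ>0{.}47$.
		In both cases the size test halts the inspector, because $a\geq 0{.}53$.
	\qed\end{proof}

\paragraph{The recursion.}

	We now define a machine $T(\alpha,\beta)$, called a \emph{tester}, for all $\alpha,\beta\in\Nat$.
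	It reads priorities, and its targets are $A=\gamma^\alpha$ and $B=\gamma^\beta$.
	(A recursion with one size parameter for each player also occurs, in a different setting, in the algorithm of Parys~\cite{Parys}.)
	If $A\leq 2$, the tester waits for an odd letter and halts with $\Ev$.

	If $A>2$, the tester keeps a slot $\sigma$, an inspector with targets $A$ and $B$, and a \emph{meter}, which produces the readings.
	The meter consists of two numbers $\alpha',\beta'$ and a running copy of $T(\alpha',\beta')$.
	When this copy halts with $\Ev$ or with $\Od$, the meter increases $\alpha'$ or $\beta'$, respectively, by $1$,
	and prepares a fresh tester with the new parameters for the following letters.
	The reading of the meter is
	\[
		(a,b)=\big(\gamma^{\alpha'-2-\alpha},\,\gamma^{\beta'-2-\beta}\big).
	\]
	To \emph{restart} the meter means to start it afresh with $\alpha'=\beta'=0$, and to pass its reading to the inspector.
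	This reading is not full, as $A>2$.

	At the beginning $\sigma=0$, the inspector is fresh, and the meter is restarted.
	A letter $p$ with slot $\tau$ is processed as follows.
	\begin{compactenum}
	\item	If $\tau<\sigma$, the letter goes to the meter.
		If now $\beta'>\beta$, the tester halts with $\Od$.
		Otherwise it passes the reading of the meter to the inspector.
		If this reading is full, the tester then performs a \emph{cut}: it decreases $\sigma$ by $1$, starts a fresh inspector, and restarts the meter.
	\item	If $\tau=\sigma$, the tail of $p$ goes to the inspector as a delimiter, and the meter is restarted.
	\item	If $\tau>\sigma$, the tester sets $\sigma$ to $\tau$ and starts a fresh inspector.
		It gives this inspector the reading $(0{.}53,0)$ if a cut has ever been performed (one bit records this),
		and the reading $(\gamma^{-2}/A,\gamma^{-2}/B)$ of an empty piece otherwise.
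		Then it continues as in the second case.
	\end{compactenum}
	Whenever the inspector halts, the tester halts with the same verdict.
	The meter receives letters only while its reading is not full, and then $\alpha'<\alpha$. So the recursion is well founded.

	\begin{lemma}\label{lem:tester}
		If $T(\alpha,\beta)$ halts with $\Ev$ after reading $u$, then $\ev(u)\geq\gamma^\alpha$.
		If it halts with $\Od$, then $\od(u)\geq\gamma^\beta$.
		It halts on every infinite word won by Odd.
	\end{lemma}

	\begin{proof}
		We use induction on $\alpha$.
		The case of $A\leq 2$ is clear, because an even graph with one vertex has no odd priorities.
		Let $A>2$.

		If $\alpha'\geq 2$, then the meter has obtained the verdict $\Ev$ from testers with first parameters $\alpha'-2$ and $\alpha'-1$, on non-overlapping infixes.
		If $\alpha'<2$, then even empty infixes have $\ev\geq\gamma^{\alpha'-2}$.
		The same applies to $\beta'$.
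		So the reading of the meter is indeed a reading of the word that it has received since its restart.

		The reading $(0{.}53,0)$ is valid too.
		Take as the first piece everything read before $p$ since the beginning of the piece that caused the last cut.
		All these letters have slots at most equal to the old value of $\sigma$, hence below $\tau$.
		Thus every inspector receives a report on an infix of the input, and its verdict is correct.
		The verdict $\Od$ in the first case is correct by the induction hypothesis.

		Suppose that the tester runs forever on a word won by Odd.
		Let $P$ be the largest letter occurring infinitely often, and let $\pi$ be its slot.

		Assume first that there are finitely many cuts.
		Then $\sigma$ stabilises at a value that is at least $\pi$, and there is a last inspector.
		If $\sigma=\pi$, this inspector halts by Lemma~\ref{lem:inspector}(b).
		If $\sigma>\pi$, then eventually all letters go to the meter.
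		By the induction hypothesis each of its testers halts, so $\alpha'+\beta'$ grows without bound.
		This causes a cut or the verdict $\Od$. In both cases we have a contradiction.

		Assume now that there are infinitely many cuts.
		From some moment on all letters are at most $P$, and from some later moment on $\sigma\leq\pi$.
		Every cut after that moment leaves $\sigma<\pi$.
		Consider an occurrence of $P$ after such a cut.
		The inspector that receives it was started in the third case, so its report is primed, and $P$ is its largest delimiter.
		This inspector is kept until the next cut, so it receives a full reading after $P$.
		It halts by Lemma~\ref{lem:inspector}(c), a contradiction.
	\qed\end{proof}

	It remains to choose the targets and to count the states.

	\begin{proof}[Theorem~\ref{thm:upper}]
		Let $\alpha_1=\beta_1$ be the least integer with $\gamma^{\alpha_1}>n$.
		The automaton runs $T(\alpha_1,\beta_1)$.
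		On the verdict $\Ev$ it enters the rejecting state, and on $\Od$ it enters an absorbing state that is not rejecting.
		We apply Lemma~\ref{lem:tester}.
		On a path of an even graph with at most $n$ vertices, the verdict $\Ev$ is impossible.
		On an infinite path of an odd graph with at most $n$ vertices, the tester halts and the verdict $\Od$ is impossible.
		Thus the automaton is an $(n,d)$-separator.

		Let $k=\log_2 n$.
		Apart from the two absorbing states, a reachable state describes nested testers $T(\alpha_1,\beta_1),\dots,T(\alpha_{\ell+1},\beta_{\ell+1})$,
		of which only the last has its first target at most $2$. This last tester stores nothing.
		For $i\leq\ell$, the last input of the $i$-th inspector was the reading
		\[
			(a_i,b_i)=\big(\gamma^{\alpha_{i+1}-2-\alpha_i},\,\gamma^{\beta_{i+1}-2-\beta_i}\big),
		\]
		and we have $a_i<0{.}53$ and $\beta_{i+1}\leq\beta_i$.
		So the first target drops by a factor of more than $\sqrt2$ in each step.
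		Since $\gamma^{\alpha_1}\leq\gamma n$ and $\gamma^{\alpha_\ell}>2$, it follows that $\ell\leq 2k$.

		The parameters form two nonincreasing sequences of length $\Oo(k)$ with values in $\Oo(k)$, so they can be chosen in $2^{\Oo(k)}$ ways. Fix them.
		The slots kept by the testers are nonincreasing as well, because a tester keeps a slot that is $0$ or at most the slot of some letter it has read.
		They are at most $kD^{42}$, so the number of choices for them is at most
		\[
			\frac{(kD^{42}+\ell)^\ell}{\ell!}\leq\frac{(3k)^\ell}{\ell!}\cdot D^{42\ell}\leq e^{3k}\cdot D^{42\ell}.
		\]
		By Lemma~\ref{lem:inspector}(a), the $i$-th inspector has $\Oo(D^{\varphi(a_i,b_i)})$ possible states.
		Altogether there are at most $2^{\Oo(k)}D^E$ states with the fixed parameters, where
		\begin{align*}
			E=\sum_{i=1}^\ell\big(42+\varphi(a_i,b_i)\big)
			&=\sum_{i=1}^\ell\Big(\lambda\log_2\frac1{a_i}+\mu\log_2\frac1{b_i}\Big)
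			\leq(\lambda+\mu)(\alpha_1+2\ell)\log_2\gamma\\
			&\leq 49{.}9999\cdot(1+5\cdot 10^{-7})\cdot k\leq 50(1-\varepsilon)k.
		\end{align*}
		Finally, $D\leq 4(d/k)^{1/50}$.
		The total number of states is therefore at most
		$2^{\Oo(k)}(d/k)^{(1-\varepsilon)k}=n^{(1-\varepsilon)\log_2(d/\log_2 n)+\Oo(1)}$.
	\qed\end{proof}

\section{On the size of arbitrary separators}

	In Lemma~\ref{lem:six} half of every number is forgotten.
	We now show that, in the exponent, no separator saves more than one half.

	\begin{theorem}\label{thm:lower}
		For $2\leq d\leq n$, every $(n,d)$-separator has at least $n^{\frac12\log_2(d/\log_2 n)-3}$ states.
	\end{theorem}

	Recall that our separators are deterministic and read only priorities.
	Kozachinskiy and Vyalyi~\cite{KV} consider automata that also read the names of vertices,
	and prove lower bounds when the answer has to be given within $\Oo(n^{5/4})$ steps.
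	Theorem~\ref{thm:lower} has no time limit, but it does not cover their alphabet.

	\begin{proof}
		We may assume that $d\geq 16\log_2 n$, since otherwise the bound is below $1$.
		Let $k=\floor{\log_2 n}-1\geq 1$ and $h=\floor{d/(2k)}$, so that $h-1\geq d/(4k)$.
		Consider a separator with $N$ states and transition function $\delta$.
		Let $F$ consist of the rejecting state and of all states from which the automaton accepts the label of some infinite path in some odd graph with at most $2^k$ vertices.

		For $j=0,\dots,k$ we construct an even graph $G_j$ and an odd graph $H_j$, each with $2^j$ vertices and priorities at most $2hj$.
		A \emph{$j$-move} from a state $q$ to a state $q'$ is a pair of finite, possibly empty, paths in $G_j$ and in $H_j$, whose labels both lead from $q$ to $q'$.
		We also construct a set $S_j$ of states such that
		\begin{align}\label{eq:shrink}
			|S_j|\leq N\cdot\big(2/\sqrt{h-1}\big)^j,
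		\end{align}
		and from every state $q$ there is a $j$-move to some state $c_j(q)\in S_j\cup F$.
		For $j=0$ both graphs have one vertex and no edges, and $S_0$ contains all states.

		Let $j\geq 1$, and consider the odd priorities $o_i=2h(j-1)+2i-1$ for $i=1,\dots,h$.
		For a state $t$, put $z_i(t)=c_{j-1}(\delta(t,o_i))$.
		Choose $y\in\{1,\dots,h-1\}$ uniformly at random.
		Independently, form $Z$ by taking each element of $S_{j-1}$ with probability $\eta=1/\sqrt{h-1}$.
		Call $t\in S_{j-1}$ \emph{stuck} if the set $\{z_1(t),\dots,z_y(t)\}$ contains neither $z_{y+1}(t)$ nor any element of $Z\cup F$.

		Fix $t$.
		For each $r\geq 1$ there is at most one $y$ for which this set has exactly $r$ elements and does not contain $z_{y+1}(t)$.
		Hence $t$ is stuck with probability at most
		\[
			\frac1{h-1}\sum_{r\geq 1}(1-\eta)^r\leq\frac1{(h-1)\eta}=\eta.
		\]
		Let $S_j$ consist of $Z$ and of all stuck states.
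		Its expected size is at most $2\eta|S_{j-1}|$, so we can fix $y$ and $Z$ for which~\eqref{eq:shrink} holds.

		The graph $G_j$ consists of a left and a right copy of $G_{j-1}$, and $H_j$ consists of a left and a right copy of $H_{j-1}$.
		We add the following edges, from every vertex of the first copy named to every vertex of the second:
		\begin{compactitem}
		\item	in both graphs, from right to left with priority $o_y+1$;
		\item	in $G_j$, from left to right with each of the priorities $o_1,\dots,o_y$;
		\item	in $H_j$, from left to right with priority $o_{y+1}$, and from left to left with each of the priorities $o_1,\dots,o_y$.
		\end{compactitem}
		In $G_j$, every cycle with a new edge has largest priority $o_y+1$.
		In $H_j$, every cycle that uses $o_y+1$ also uses the larger priority $o_{y+1}$.
		Thus $G_j$ is even and $H_j$ is odd.

		To find a $j$-move from $q$, we first make a $(j-1)$-move to $t=c_{j-1}(q)$ in the left copies.
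		If $t\in S_j\cup F$, we stop.
		Otherwise $t$ belongs to $S_{j-1}$ and is not stuck, so for some $i\leq y$ one of two cases holds.
		\begin{compactitem}
		\item	If $z_i(t)\in Z\cup F$, we read $o_i$ in both graphs, going right in $G_j$ and staying left in $H_j$.
			We then make a $(j-1)$-move to $z_i(t)$, and stop.
		\item	Otherwise $z_i(t)=z_{y+1}(t)$. We go right in both graphs, reading $o_i$ in $G_j$ and $o_{y+1}$ in $H_j$.
			In $G_j$ we follow the first path of the $(j-1)$-move from $\delta(t,o_i)$,
			and in $H_j$ the second path of the $(j-1)$-move from $\delta(t,o_{y+1})$.
			Now both runs are in the same state again.
			We return to the left copies with $o_y+1$, make a $(j-1)$-move to a new state $t\in S_{j-1}\cup F$, and repeat.
		\end{compactitem}
		If this never stopped, some $t\notin F$ would occur twice.
		The word read in $H_j$ between these occurrences could be read again and again, because its first edge is available from every vertex of the left copy.
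		The resulting infinite word would be accepted from $t$, contrary to $t\notin F$.
		This completes the construction.

		Consider now the $k$-move from the initial state $q_0$ to $t=c_k(q_0)$.
		Every vertex of $G_k$ has a successor, so $t$ is not rejecting.
		Suppose that $t\in F$, as witnessed by an infinite path in an odd graph $H$ with at most $2^k$ vertices.
		Take disjoint copies of $H_k$ and $H$, and identify the last vertex of the move in $H_k$ with the first vertex of this path.
		The resulting graph has at most $n$ vertices, and it is odd, because each simple cycle lies in one of the two parts.
		It has an infinite path whose label is accepted, which is impossible.

		Hence $t\in S_k$. By~\eqref{eq:shrink} and $\log_2 n-2\leq k\leq\log_2 n$,
		\begin{align*}
			N\geq\Big(\frac{h-1}4\Big)^{k/2}\geq\Big(\frac d{16\log_2 n}\Big)^{\frac12\log_2 n-1}\geq n^{\frac12\log_2(d/\log_2 n)-3}.
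		\tag*{\qed}\end{align*}
	\end{proof}

	\begin{remark}
		Theorem~\ref{thm:upper} applies directly to priorities in vertices.
		For Theorem~\ref{thm:lower}, one can move priorities from edges to vertices at the price of multiplying the number of vertices by $d$.
		If $d=\omega(\log n)$ and $d=n^{o(1)}$, separators for priorities in vertices therefore still need $n^{(1/2-o(1))\log_2(d/\log_2 n)}$ states.
	\end{remark}

	\begin{remark}
		Our results concern the size of automata.
		Solving a game through its product with our separator still takes quasi-polynomial time,
		so it does not compete with the polynomial-time algorithms~\cite{Comin}.
	\end{remark}

	\begin{remark}
		The constants in the proof of Theorem~\ref{thm:upper} were chosen to keep the argument short.
		We have shown that the optimal coefficient of $\log_2(d/\log_2 n)$ in the exponent is at least $1/2$ and strictly less than $1$.
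		We do not know its value.
	\end{remark}

\begin{thebibliography}{12}

\bibitem{toolbox}
Boja\'nczyk, M., Czerwi\'nski, W.: An automata toolbox. Lecture notes, University of Warsaw (2018)

\bibitem{calude}
Calude, C.S., Jain, S., Khoussainov, B., Li, W., Stephan, F.: Deciding parity games in quasipolynomial time. In: STOC (2017)

\bibitem{Comin}
Comin, C.: Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645 (2026)

\bibitem{grow}
Czerwi\'nski, W., Daviaud, L., Fijalkow, N., Jurdzi\'nski, M., Lazi\'c, R., Parys, P.:
Universal trees grow inside separating automata: Quasi-polynomial lower bounds for parity games. In: SODA (2019). arXiv:1807.10546

\bibitem{DS}
Dell'Erba, D., Schewe, S.: Smaller progress measures and separating automata for parity games. arXiv:2205.00744 (2022)

\bibitem{EJ}
Emerson, E.A., Jutla, C.S.: Tree automata, mu-calculus and determinacy. In: FOCS (1991)

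\bibitem{fijalkow}
Fijalkow, N.: An optimal value iteration algorithm for parity games. arXiv:1801.09618 (2018)

\bibitem{JL}
Jurdzi\'nski, M., Lazi\'c, R.: Succinct progress measures for solving parity games. In: LICS (2017). arXiv:1702.05051

\bibitem{KV}
Kozachinskiy, A., Vyalyi, M.: An application of communication complexity, Kolmogorov complexity and extremal combinatorics to parity games. arXiv:1902.07175 (2019)

\bibitem{Lehtinen}
Lehtinen, K.: A modal $\mu$ perspective on solving parity games in quasi-polynomial time. In: LICS (2018)

\bibitem{Parys}
Parys, P.: Parity games: Zielonka's algorithm in quasi-polynomial time. In: MFCS (2019)

\bibitem{PW}
Parys, P., Wi\k{a}cek, A.: Improved complexity analysis of quasi-polynomial algorithms solving parity games. arXiv:2305.00308 (2023)

\end{thebibliography}

\end{document}
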